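\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Coin}{\mathsf{Coin}}
\newcommand{\coin}{\mathsf{coin}}
\newcommand{\Red}{\mathsf{Red}}
\newcommand{\DOG}{\textsf{DOG}}
\newcommand{\SOG}{\textsf{SOG}}
\newcommand{\SOGo}{\textsf{SOG}$^\circ$}
\newcommand{\myParagraph}[1]{\smallskip\noindent{\bf #1.}\ }

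\title{Tight Approximation Ratios for Distributed Online Submodular Maximization on Every Network:\\ A Neighborhood-Subsampling Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a team can maximize time-varying submodular objectives over a given directed network, when each agent observes only delayed values of executed actions. For objectives of curvature $\kappa$, the Distributed Online Greedy algorithm (\DOG) of Xu and Tzoumas guarantees a $1/(1+\kappa)$ fraction of the optimum, minus a cost of decentralization. We give an algorithm, Subsampled Online Greedy (\SOG), with the same messages, the same number of function evaluations, and the same order of regret. On every network it guarantees the ratio $1-\kappa+\kappa/Q$, where $Q$ is an explicit graph invariant. No algorithm with regret of this order does better by $10^{-5}$ on any network, and on large classes of networks the ratio is exactly optimal. If any sublinear regret is allowed, the optimal ratio on every network is exactly $1-\kappa+\kappa/W$, for a second explicit invariant $W$. A variant of \SOG\ strengthens \DOG's bound to $1-\kappa/e$ times the optimum, minus $1-1/e$ times the cost of decentralization, and this pair of constants is optimal. The optimal constants require a known curvature bound. Without one, the variant still improves on \DOG's bound.
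\end{abstract}

\section{Introduction}

Teams of robots and sensors that track targets, map a region, or monitor an area must repeatedly choose actions whose benefits overlap. A standard model of such tasks is
\begin{equation}\label{eq:intro}
\max_{a_{i,t}\in\cV_i,\ i\in\cN}\ f_t(\{a_{i,t}\}_{i\in\cN}),\qquad t=1,2,\dots,
\end{equation}
where $\cN$ is the team, $\cV_i$ is the action set of agent $i$, and $f_t$ is non-decreasing and submodular. Even for a single known objective, \eqref{eq:intro} is NP-hard. Sequential greedy selection attains the ratio $1/2$~\cite{fisher}, or $1/(1+\kappa)$ when the objective has curvature $\kappa$~\cite{conforti}. The best ratio attainable with polynomially many evaluations is $1-\kappa/e$~\cite{svw}.

We work in the setting of Xu and Tzoumas~\cite{dog}. The objectives are unknown in advance, and the agents act simultaneously. Messages travel over a directed network that need not be connected. After a delay, an agent can evaluate $f_t$ only on subsets of the executed actions that have reached it. Three lines of work bear on this setting.

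\paragraph{Bandit coordination over networks}
Following the bandit greedy algorithm of~\cite{bsg} and the one-hop algorithm of~\cite{rag}, Xu and Tzoumas~\cite{dog} introduced \DOG. Let $\ALG$ and $\OPT$ be the cumulative values of the algorithm and of the best fixed joint action. Let $\Coin$ be the cumulative overlap between each agent's action and the actions it cannot see. For 2nd-order submodular objectives, their main theorem states that, up to an error of order $\sqrt T$,
\begin{equation}\label{eq:dog}
\ALG\ \ge\ \frac{\OPT}{1+\kappa}-\frac{\kappa}{1+\kappa}\,\Coin
\ =\ (1-\kappa)\,\OPT+\frac{\kappa}{1+\kappa}\,\big(\kappa\,\OPT-\Coin\big).
\end{equation}
Later extensions to asynchronous agents~\cite{async} and to predictions~\cite{optimistic} keep the ratio $1/(1+\kappa)$.

\paragraph{Optimal ratios with a connected team or a single learner}
Filmus and Ward~\cite{fw} reach $1-1/e$ by local search on a potential that averages over random subsets of the current solution. Bandit algorithms for the ratio $1-1/e$ appear in~\cite{wan,du}. Zhang et al.~\cite{zhang} attain $1-\kappa/e$ online on connected undirected networks. Their agents exchange policies and evaluate actions that were not executed, including the marginals $f_t(v\mid\cV\setminus v)$. Pedramfar and Aggarwal~\cite{origin} attain $1-\kappa/e$ for a single learner with feasible queries, by adding a multiple of the singleton values to the potential. Thus the ratio $1-\kappa/e$ itself is known. These works do not determine the loss when some agents never hear from others.

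\paragraph{Limited information}
Gharesifard and Smith~\cite{gs} analyze offline greedy selection on acyclic information graphs. Grimsman et al.~\cite{grimsman} show that its ratio lies between $1/(\alpha^*+1)$ and $1/\alpha^*$, where $\alpha^*$ is the fractional independence number. They identify a ``sibling property'' under which the lower value is exact on perfect graphs, and they leave open whether other decision rules do better. For resource allocation games on networks, linear programs give the price of anarchy of a utility design~\cite{swb,sb}. These results concern a particular rule or the equilibria of a game. They do not limit agents that learn over time and exchange arbitrary messages.

This leaves the following question: \textit{On a given network, what fraction of the optimum can any distributed online algorithm guarantee, and can that fraction be reached at the cost of \DOG?}

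\myParagraph{Contributions}
We answer the question with \SOG, in which each agent scores its action against a random subset of the actions it has received, and with impossibility results for all algorithms.

\setcounter{paragraph}{0}
\paragraph{Approximation Performance}
\SOG\ guarantees the ratio $1-\kappa+\kappa/Q$ on every network, without 2nd-order submodularity and without any term that depends on the executed actions (Theorem~\ref{th:network}). Here $Q$ is $w+1$ or $w+\gamma_k$, where $w$ is the largest number of agents none of whom hears another and $\gamma_k\le 1/(e-1)$. A variant raises the factor $\kappa/(1+\kappa)$ in the last expression of~\eqref{eq:dog} to $1-1/e$. It reaches $1-1/(e-1+\kappa)$ if nothing is known about $\kappa$ (Theorem~\ref{th:coin}).

\paragraph{Optimality}
For every network and every $\kappa$, we find the optimal ratio exactly under sublinear regret, and to within $10^{-5}$ under regret of \DOG's order. We also show that the factor $1-1/e$ above cannot be raised with polynomial regret (Theorem~\ref{th:lower}).

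\paragraph{Convergence Time}
\SOG\ sends the same messages as \DOG\ and also evaluates the objective twice per agent and step. Its error term has the same order (Section~\ref{sec:runtime}).

Several ingredients are borrowed. The subsampling adapts the potential of~\cite{fw}. Splitting off a modular part of the objective follows~\cite{iyer,svw}, and using singleton values to do so with feasible queries is due to~\cite{origin}. Passing from a one-step inequality to no-regret play is the smoothness argument of~\cite{roughgarden}. The hard instances build on~\cite{grimsman,gairing,fwcover,nw}. What is new is the network-dependent threshold and its proof. This rests on an inequality that lets subsampled rewards be summed across components (Lemma~\ref{lem:component}), a forest inequality for the network (Lemma~\ref{lem:network}), and lower bounds against all algorithms.

\section{Distributed Online Submodular Maximization Under Communication Delays}\label{sec:problem}

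We use the following notation:
\begin{itemize}
\item $n=|\cN|$. The sets $\cV_i$ are finite and disjoint, $\cV=\bigcup_i\cV_i$, $K_i=|\cV_i|$, and $K=\max_iK_i$.
\item $f(\cX\mid\cY)=f(\cX\cup\cY)-f(\cY)$. We omit braces around singletons.
\item $\cA_{X,t}=\{a_{i,t}\}_{i\in X}$ for $X\subseteq\cN$, and $\cA_t=\cA_{\cN,t}$.
\item $[T]=\{1,\dots,T\}$ and $x_+=\max\{x,0\}$.
\end{itemize}

\myParagraph{Communication network}
The network $\cG$ is any directed graph on $\cN$. Agent $i$ \emph{hears} agent $j\ne i$ if $\cG$ has a directed path from $j$ to $i$.

\myParagraph{Communication neighborhood and delay}
The neighborhood $\cN_i$ is the set of agents that $i$ hears, and $\cN_i^c=\cN\setminus(\cN_i\cup i)$. The delay $d_i$ is the largest distance from an agent of $\cN_i$ to $i$, or $0$ if $\cN_i=\emptyset$. Let $\bar d=\max_id_i$.

\myParagraph{Components}
A \emph{component} is a strongly connected component of $\cG$. For distinct components, write $B\prec C$ if the agents of $C$ hear those of $B$. This is a partial order, and its maximal elements are the \emph{sinks}. Let $U_C$ be the union of all $B\prec C$. Then $\cN_i\cup i=C\cup U_C$ for every $i\in C$.

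\begin{definition}[Normalized, Non-Decreasing, Submodular Function]\label{def:sub}
A function $f:2^{\cV}\to\mathbb R$ has these three properties if $f(\emptyset)=0$ and $f(v\mid\cX)\ge f(v\mid\cY)\ge0$ for all $\cX\subseteq\cY\subseteq\cV$ and $v\in\cV$.
\end{definition}

\begin{definition}[2nd-order Submodular Function]
A function $f$ is \emph{2nd-order submodular} if, for all $v\in\cV$ and pairwise disjoint $\cX,\cY,\cZ\subseteq\cV$,
\[
f(v\mid\cZ)-f(v\mid\cX\cup\cZ)\ \ge\ f(v\mid\cY\cup\cZ)-f(v\mid\cX\cup\cY\cup\cZ).
\]
\end{definition}

\begin{problem}[Distributed Online Submodular Maximization under Communication Delays~\cite{dog}]\label{pr:main}
Functions $f_1,\dots,f_T$ satisfying Definition~\ref{def:sub} are fixed in advance and scaled so that $f_t(v)\le1$ for all $v\in\cV$. At step $t$, all agents simultaneously choose actions $a_{i,t}\in\cV_i$. At the end of step $t+d_i$, agent $i$ knows $\cA_{\cN_i\cup i,t}$ and may evaluate $f_t$ on its subsets. The goal is to make $\ALG$ large relative to $\OPT$, where
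\[
\ALG=\E\sum_{t=1}^Tf_t(\cA_t),\qquad \OPT=\max_{o_i\in\cV_i,\ i\in\cN}\ \sum_{t=1}^Tf_t(\{o_i\}_{i\in\cN}).
\]
\end{problem}

Unlike~\cite{dog}, we do not include 2nd-order submodularity in the problem. We need it only to express our bound in terms of $\Coin$. Our impossibility results hold even when it is assumed.

\section{Subsampled Online Greedy Algorithm (\SOG)}\label{sec:algorithm}

As in \DOG, each agent runs a bandit learner with delayed feedback (Section~\ref{sec:bandit}). The difference lies in the reward that the learner receives (Sections~\ref{sec:sampling} and~\ref{sec:sog}).

\subsection{Adversarial Bandit with Delayed Feedback}\label{sec:bandit}

An agent's rewards depend on its teammates' actions, which react to its own earlier actions. We therefore allow the rewards to depend on the past.

\begin{problem}[Adversarial Bandit with Delayed Feedback]\label{pr:bandit}
At step $t$, agent $i$ draws $a_{i,t}$ from a distribution $x_t$ on $\cV_i$. A reward vector $r_t\in[0,1]^{\cV_i}$ is generated, which is independent of $a_{i,t}$ given the history before step $t$. The agent sees $r_t(a_{i,t})$ at the end of step $t+d_i$.
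\end{problem}

We use delayed exponential weights~\cite{thune}, with $\eta_i=\sqrt{\ln K_i/((K_i+d_i)T)}$ and
\begin{equation}\label{eq:exp3}
x_t(v)\propto\exp\Big(-\eta_i\sum_{s<t-d_i}\hat c_s(v)\Big),\qquad
\hat c_s(v)=\frac{\mathbf 1[a_{i,s}=v]}{x_s(v)}\,\big(1-r_s(v)\big).
\end{equation}

\begin{lemma}[Regret; cf.~\cite{thune,gj}]\label{lem:bandit}
For every fixed $o\in\cV_i$, rule~\eqref{eq:exp3} gives
$\E\sum_{t}[r_t(o)-r_t(a_{i,t})]\le2\sqrt{(K_i+d_i)\,T\ln K_i}$.
\end{lemma}

\subsection{Balanced Subsampling}\label{sec:sampling}

Let $C$ be a component with $m$ agents. A distribution $q=(q_0,\dots,q_m)$ defines a random subset $S\subseteq C$: draw a size $j$ with probability $q_j$, and then a uniform subset of that size. For $i\in C$, the probability that $|S\setminus i|=j$ is
\[
p_j=\frac{(m-j)\,q_j+(j+1)\,q_{j+1}}{m},\qquad 0\le j\le m-1 .
\]
Call $q$ \emph{balanced} if $q_j=m(p_j-p_{j-1})$ for $1\le j\le m-1$. Equivalently,
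\begin{equation}\label{eq:balanced}
(j+1)\,q_{j+1}=(2j+1-m)\,q_j+(m-j+1)\,q_{j-1},\qquad 1\le j\le m-1 .
\end{equation}
Recurrences of this kind underlie the potential in~\cite{fw}. We use the following distributions, and write $\gamma_m=\Pr(i\in S)$.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$m$&1&2&3&4&5\\
\midrule
$q$&$(1,0)$&$\frac12(1,0,1)$&$\frac17(2,0,3,2)$&$\frac1{31}(6,0,12,4,9)$&$\frac1{55}(8,0,20,0,15,12)$\\[2pt]
$\gamma_m$&$0$&$1/2$&$4/7$&$18/31$&$32/55$\\
\bottomrule
\end{tabular}
\end{center}
For $m\ge6$, draw $z\in[0,1]$ with density $e^z/(e-1)$, as in~\cite{fw}, and put each agent of $C$ in $S$ independently with probability $z$. Then
\[
\gamma_m=\gamma\triangleq\frac1{e-1}\approx0.582 .
\]
The sequence $\gamma_m$ is non-decreasing.

\begin{lemma}[Balance]\label{lem:balanced}
All these distributions are balanced.
\end{lemma}

\subsection{\SOG\ Algorithm}\label{sec:sog}

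\begin{algorithm}[t]
\caption{Subsampled Online Greedy for agent $i$ in component $C$}\label{alg:sog}
\begin{algorithmic}[1]
\REQUIRE $T$, $\cV_i$, $d_i$, $C$, a weight $\lambda\ge0$, and $H_C$, where $H_C=U_C$ for \SOG\ and $H_C=\emptyset$ for \SOGo.
\FOR{$t\in[T]$}
\STATE draw $a_{i,t}$ from the distribution $x_t$ in~\eqref{eq:exp3} and execute it;
\STATE send $a_{i,t}$ and relay the actions received from others;
\IF{$s=t-d_i\ge1$}
\STATE with probability $\lambda/(1+\lambda)$, set $Z\gets\emptyset$;
\STATE otherwise, draw $S\subseteq C$ as in Section~\ref{sec:sampling} and set $Z\gets H_C\cup(S\setminus i)$;
\STATE $r_s(a_{i,s})\gets f_s(a_{i,s}\mid\cA_{Z,s})$, and compute $\hat c_s$ by~\eqref{eq:exp3};
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:sog} rewards an action with its marginal gain over the actions of a random set $Z\subseteq\cN_i$. All random choices are fresh and private to the agent. \DOG\ corresponds to always taking $Z=\cN_i$.

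The algorithm has two variants. \SOG\ conditions on the upstream actions, whereas \SOGo\ ignores them. They coincide when no link joins two components, and in particular on every undirected network.

\section{Approximation Guarantees}\label{sec:guarantees}

We give one bound in terms of the network, a second in terms of the overlap of the executed actions, and then the matching impossibility results. The proofs are in the appendices.

\begin{definition}[Curvature~\cite{conforti}]
The objectives have \emph{curvature at most} $\kappa\in[0,1]$ if $f_t(v\mid\cV\setminus v)\ge(1-\kappa)f_t(v)$ for all $t$ and $v$.
\end{definition}

\begin{definition}[Network Indices]
Let $w$ be the largest size of an antichain of components, and let $k$ be the largest number of agents in a sink. The network is \emph{sink-dominated} if the sinks form the only antichain of size $w$. Define
\[
(W,\,Q)=\begin{cases}(w,\ w+\gamma_k)&\text{if $\cG$ is sink-dominated},\\ (w+1,\ w+1)&\text{otherwise}.\end{cases}
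\]
\end{definition}

Every undirected network is sink-dominated, and $w$ is its number of connected components. An acyclic network is sink-dominated exactly when its transitive closure lacks the sibling property of~\cite{grimsman}.

All our guarantees have the error term
\[
\psi(T)=2\sum_{i\in\cN}\sqrt{(K_i+d_i)\,T\ln K_i}\ =\ \tilde O\Big(n\sqrt{\max_i(K_i+d_i)\,T}\Big),
\]
which is the order of the error term in~\cite{dog}.

\begin{theorem}[Approximation Performance: Network Bound]\label{th:network}
Let the objectives have curvature at most $\kappa$. On every network, \SOG\ with $0\le\lambda\le(Q-1)(1-\kappa)$ guarantees
\begin{equation}\label{eq:network-general}
\ALG\ \ge\ \max\Big\{1-\kappa,\ \frac{1+\lambda}{1+\lambda+(Q-1)\kappa}\Big\}\,\OPT-\psi(T).
\end{equation}
In particular, $\lambda=(Q-1)(1-\kappa)$ gives
\begin{equation}\label{eq:network}
\ALG\ \ge\ \Big(1-\kappa+\frac{\kappa}{Q}\Big)\,\OPT-\psi(T).
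\end{equation}
\end{theorem}

The table below evaluates~\eqref{eq:network} on some networks. The bound of~\cite{dog} gives $1/(1+\kappa)$ in the first two rows. In the other rows it gives $1/(1+\kappa)$ minus a term that depends on the executed actions.
\begin{center}
\begin{tabular}{lcl}
\toprule
Network&$Q$&Ratio\\
\midrule
strongly connected, $n=2$&$3/2$&$1-\kappa/3$\\
strongly connected, $n\ge6$&$1+\gamma$&$1-\kappa/e$\\
directed path, $n\ge2$&$2$&$1-\kappa/2$\\
one agent sending to $m\ge2$ others&$m$&$1-\kappa+\kappa/m$\\
$m\ge1$ agents sending to one other&$m+1$&$1-\kappa+\kappa/(m+1)$\\
$m$ separate undirected teams, $k\ge6$&$m+\gamma$&$1-\kappa+\kappa/(m+\gamma)$\\
$n$ isolated agents&$n$&$1-\kappa+\kappa/n$\\
\bottomrule
\end{tabular}
\end{center}

When the components' actions overlap little, a better bound holds.

\begin{definition}[Centralization of Information~\cite{rag} and Redundancy]
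Let $\coin_{i,t}=f_t(a_{i,t})-f_t(a_{i,t}\mid\cA_{\cN_i^c,t})$. With $C$ ranging over the components, define
\[
\Coin=\E\sum_{t=1}^T\sum_{i\in\cN}\coin_{i,t},\qquad
\Red=\E\sum_{t=1}^T\Big[\sum_Cf_t(\cA_{C,t})-f_t(\cA_t)\Big].
\]
\end{definition}

As in~\cite{dog}, these quantities are evaluated at the actions of the algorithm under study.

\begin{theorem}[Approximation Performance: Overlap Bound]\label{th:coin}
Let the objectives have curvature at most $\kappa$. On every network, \SOGo\ with $0\le\lambda\le\gamma(1-\kappa)$ guarantees
\begin{equation}\label{eq:coin-general}
\ALG\ \ge\ (1-\kappa)\,\OPT+\beta_\lambda\,\big(\kappa\,\OPT-\Red\big)_+-\psi(T),
\qquad \beta_\lambda=1-\frac{\gamma}{1+\lambda+\gamma\kappa}.
\end{equation}
If the objectives are 2nd-order submodular, then $\Red\le\Coin$. In that case $\lambda=\gamma(1-\kappa)$ gives
\begin{equation}\label{eq:coin}
\ALG\ \ge\ \Big(1-\frac\kappa e\Big)\OPT-\Big(1-\frac1e\Big)\Coin-\psi(T).
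\end{equation}
\end{theorem}

The choice $\lambda=0$ needs no information about $\kappa$, and for every $\lambda\ge0$,
\[
\beta_\lambda\ \ge\ \beta_0=1-\frac1{e-1+\kappa}\ >\ 1-\frac1{1+\kappa}=\frac{\kappa}{1+\kappa}.
\]
So, under the assumptions of~\cite{dog} and apart from the error terms, \eqref{eq:coin-general} is never below~\eqref{eq:dog}. It is strictly above whenever \eqref{eq:dog} exceeds $(1-\kappa)\OPT$.

For the impossibility results we grant the agents more power. They may know $\cG$, $\kappa$ and $T$, share a random seed, compute without limit, and send arbitrary messages along the links with no delay. Thus $a_{i,t}$ may be any function of the seed and of everything the agents in $\cN_i\cup i$ executed and observed before step $t$.

Fix $\cG$ and $\kappa$. A ratio $\alpha\ge0$ is \emph{attainable with regret $R$} if, for all $K$ and $T$, some algorithm guarantees $\ALG\ge\alpha\,\OPT-R(K,T)$ on all instances with curvature at most $\kappa$ and at most $K$ actions per agent. The function $R$ may depend on $\cG$ and $\kappa$. For $k\ge2$, let
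\[
e_k=\sum_{j=0}^{k-1}\frac1{j!}+\frac1{(k-1)(k-1)!},\qquad \hat\gamma_k=\frac1{e_k-1},
\]
and let $\hat\gamma_1=0$. The number $1-1/e_k$ is known from covering games~\cite{gairing} and from local search for coverage~\cite{fwcover}.

\begin{theorem}[Optimality]\label{th:lower}
Fix any network and any $\kappa\in[0,1]$.
\begin{enumerate}
\item[(i)] The largest ratio attainable with a regret that is $o(T)$ for each fixed $K$ is exactly $1-\kappa+\kappa/W$.
\item[(ii)] If $\alpha$ is attainable with regret $\rho(K)\sqrt T$, where $\rho(K)=o(K)$, then $\alpha\le1-\kappa+\kappa/\max\{W,\,w+\hat\gamma_k\}$. This bound equals the ratio in~\eqref{eq:network} if $\cG$ is not sink-dominated or if $k\le5$. It always exceeds that ratio by less than $10^{-5}$.
\item[(iii)] If $\alpha$ is attainable with regret $O(K^cT^{1-\delta})$, where $c\ge0$ and $\delta>0$, then $\alpha\le1-\kappa+\kappa/Q+(c/\delta+1)/k$.
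\end{enumerate}
Moreover:
\begin{enumerate}
\item[(iv)] If $\beta\ge0$ and $\ALG\ge\alpha\,\OPT-\beta\,\Coin-o(T)$ can be guaranteed for every network and every $K$, then $\alpha-\beta\kappa\le1-\kappa$.
\end{enumerate}
The upper bounds on $\alpha$ hold even for time-invariant, 2nd-order submodular objectives.
\end{theorem}

The three theorems have the following consequences.
\begin{itemize}
\item \textit{Network structure.} On a fixed network, both \SOG\ and \DOG\ have regret $O(\sqrt{KT\ln K})$, so part (ii) applies to them. At this order of regret, the optimal ratio depends, up to $10^{-5}$, only on $\kappa$, $w$, $k$, and whether the network is sink-dominated. The delays affect only the error term.
\item \textit{Decentralization.} Strongly connected networks have $\Coin=0$. Applying (iii) to large ones shows that $1-\kappa/e$ in~\eqref{eq:coin} cannot be raised with regret $O(K^cT^{1-\delta})$ for fixed $c$ and $\delta$. For $\kappa>0$, part (iv) then shows that $1-1/e$ cannot be lowered.
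\item \textit{Unknown curvature.} A weight $\lambda$ computed from an overestimate of $\kappa$ lies in the permitted range for the true $\kappa$. Hence \eqref{eq:network-general} and~\eqref{eq:coin-general} still hold with the true $\kappa$. For example, $\lambda=0$ gives at least $1/(1+\gamma\kappa)$ on strongly connected networks.
\end{itemize}

\section{Runtime Analysis}\label{sec:runtime}

We use the following notation:
\begin{itemize}
\item $\tau_f$ is the time of one evaluation of an objective.
\item $\tau_{\rm com}$ is the communication time of one step of \DOG\ on the same network.
\item $\epsilon$-convergence means $\psi(T)/T\le\epsilon$.
\end{itemize}
The statements below hold for both variants.

\begin{proposition}[Computational Complexity]\label{prop:comp}
In each step, agent $i$ evaluates an objective at most twice and performs $O(K_i+|\cN_i|+1)$ arithmetic and sampling operations.
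\end{proposition}
\begin{proof}
Line 7 of Algorithm~\ref{alg:sog} takes two evaluations. Maintaining and sampling $x_t$ takes $O(K_i)$ operations, and drawing $Z$ takes $O(|\cN_i|+1)$.
\end{proof}

\begin{proposition}[Communication Complexity]\label{prop:comm}
Each step takes communication time at most $\tau_{\rm com}$.
\end{proposition}
\begin{proof}
As in \DOG, the agents send and relay only their executed actions.
\end{proof}

\begin{theorem}[Convergence Time]
Not counting arithmetic, $\epsilon$-convergence takes time $\tilde O\big[(\tau_f+\tau_{\rm com})\,n^2\max_i(K_i+d_i)/\epsilon^2\big]$.
\end{theorem}
\begin{proof}
We have $\psi(T)\le\epsilon T$ once $T\ge4n^2\max_i(K_i+d_i)\ln K/\epsilon^2$. Multiply by the cost per step from Propositions~\ref{prop:comp} and~\ref{prop:comm}.\footnote{The convergence time in~\cite{dog} is stated with $1/\epsilon$. Its error term is also of order $\sqrt T$, so under the definition used here it likewise gives $1/\epsilon^2$.}
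\end{proof}

\begin{remark}[Trade-off Between Ratio and Convergence Time]
If $\cG$ is not sink-dominated, or if every sink is a single agent, then $Q=W$. In that case no amount of time or computation improves on \SOG's ratio. On the remaining networks, the ratio can be raised to $1-\kappa+\kappa/W$ by learning over the joint actions of each component. Parts (ii) and (iii) of Theorem~\ref{th:lower} show that such a gain requires a worse dependence of the regret on $K$.
\end{remark}

\section{Conclusion}

Subsampling the received actions before computing a marginal gain improves the guarantee of \DOG\ without additional messages or evaluations. The resulting ratio is an explicit function of the curvature and the network. On every network it is optimal for its order of regret, up to $10^{-5}$. We also determined the exact optimal ratio under sublinear regret, and the optimal constants in the bound based on centralization of information.

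\myParagraph{Future work}
Three questions remain open. We have not closed the gap in Theorem~\ref{th:lower}(ii) for sink-dominated networks with $k\ge6$. We do not know whether the optimal constants can be reached without a curvature bound. Finally, on networks with links between components, \eqref{eq:network} and~\eqref{eq:coin} come from different variants, and we do not know whether one algorithm achieves both.

\appendices

\section{Proofs of Lemmas~\ref{lem:bandit} and~\ref{lem:balanced}}

\begin{proof}[Proof of Lemma~\ref{lem:bandit}]
We follow the argument of~\cite{gj}. The case $K_i=1$ is trivial, so let $K_i\ge2$. Write $\eta=\eta_i$, $d=d_i$ and $a_t=a_{i,t}$, and set $\hat c_s=0$ for $s\le0$. Define
\[
\Phi_t=\sum_v\exp\Big(-\eta\sum_{s\le t}\hat c_s(v)\Big),\qquad
y_t(v)=\frac1{\Phi_t}\exp\Big(-\eta\sum_{s\le t}\hat c_s(v)\Big).
\]
By Jensen's inequality, $\Phi_{t-1}/\Phi_t=\langle y_t,e^{\eta\hat c_t}\rangle\ge e^{\eta\langle y_t,\hat c_t\rangle}$. Since $\Phi_0=K_i$ and $\Phi_T\ge\exp(-\eta\sum_t\hat c_t(o))$,
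\begin{equation}\label{eq:btl}
\sum_t\langle y_t,\hat c_t\rangle-\sum_t\hat c_t(o)\le\frac{\ln K_i}{\eta}.
\end{equation}
The normalizer of $x_t$ is at least $\Phi_t$, so $y_t(v)\ge x_t(v)\big(1-\eta\sum_{s=t-d}^t\hat c_s(v)\big)$. Also $x_t(v)\hat c_t(v)\le\mathbf 1[a_t=v]$. Hence
\begin{equation}\label{eq:drift}
\langle x_t-y_t,\hat c_t\rangle\le\eta\sum_{s=t-d}^t\hat c_s(a_t).
\end{equation}
The term $s=t$ has expectation at most $\E[1/x_t(a_t)]=K_i$. For $t-d\le s<t$, we have $\E\,\hat c_s(a_t)=\E\langle x_t,\hat c_s\rangle\le1$, because $x_t$ is determined before step $s$.

Finally, $\langle x_t,\hat c_t\rangle=1-r_t(a_t)$, and $\E\,\hat c_t(o)=1-\E\,r_t(o)$ by conditional independence. Summing~\eqref{eq:drift} over $t$ and adding~\eqref{eq:btl} bounds the regret by $\ln K_i/\eta+\eta(K_i+d)T$, which is the claimed value.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balanced}]
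For $m\le5$, substitute the table entries into~\eqref{eq:balanced}. For $m\ge6$, let $\omega(z)=e^z/(e-1)$ and $b_{j,m}(z)=\binom mjz^j(1-z)^{m-j}$. Then $q_j=\int_0^1\omega\,b_{j,m}$ and $p_j=\int_0^1\omega\,b_{j,m-1}$. Since $\omega'=\omega$ and $b_{j,m}'=m(b_{j-1,m-1}-b_{j,m-1})$,
\[
q_j+m(p_{j-1}-p_j)=\int_0^1(\omega\,b_{j,m})'=0\qquad(1\le j\le m-1).\qedhere
\]
\end{proof}

\section{Proofs of Theorems~\ref{th:network} and~\ref{th:coin}}\label{app:upper}

Let $\cO=\{o_i\}_{i\in\cN}$ attain $\OPT$, and write $\cO_X=\{o_i\}_{i\in X}$. We first consider a single step and drop the index $t$. The joint action $\cA$ is arbitrary and may intersect $\cO$.

\subsection{An Inequality for One Component}

The following lemma shows that a component behaves like a mixture of an exact optimizer, with weight $1-\gamma_m$, and a local optimizer, with weight $\gamma_m$.

\begin{lemma}\label{lem:component}
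Let $g$ satisfy Definition~\ref{def:sub}, let $|C|=m$, and draw $S\subseteq C$ as in Section~\ref{sec:sampling}. Then
\[
\sum_{i\in C}\E_S\big[g(o_i\mid\cA_{S\setminus i})-g(a_i\mid\cA_{S\setminus i})\big]
\ \ge\ (1-\gamma_m)\,g(\cO_C)+\gamma_m\,g(\cO_C\mid\cA_C)-g(\cA_C).
\]
\end{lemma}

\begin{proof}
Let $h_j$ be the average of $g(\cA_X)$ over the $j$-element subsets $X\subseteq C$. Given $|S\setminus i|=j$, the set $S\setminus i$ is uniform among the $j$-element subsets of $C\setminus i$. Therefore
\[
\E\,g(\cA_S)+\sum_{i\in C}\E\,g(a_i\mid\cA_{S\setminus i})=\sum_{j=0}^mq_jh_j+m\sum_{j=0}^{m-1}p_j(h_{j+1}-h_j).
\]
On the right, $h_0=0$, and balance makes the coefficients of $h_1,\dots,h_{m-1}$ vanish. So the right side is a constant times $h_m$. Substituting $h_j=j/m$ shows that the constant is $\gamma_m+1$. Thus
\begin{equation}\label{eq:identity}
\E\,g(\cA_S)+\sum_{i\in C}\E\,g(a_i\mid\cA_{S\setminus i})=(1+\gamma_m)\,g(\cA_C).
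\end{equation}

Order the agents of $C$, and let $C_{<i}$ be the set of those before $i$. By submodularity,
\[
g(\cA_S\mid\cO_C)\ge\sum_{i\in S}g(a_i\mid\cO_C\cup\cA_{C_{<i}}).
\]
Each agent lies in $S$ with probability $\gamma_m$, so $\E\,g(\cA_S\mid\cO_C)\ge\gamma_m\,g(\cA_C\mid\cO_C)$. Submodularity also gives $\sum_{i\in C}g(o_i\mid\cA_{S\setminus i})\ge g(\cO_C\mid\cA_S)$. Combining these two facts,
\begin{equation}\label{eq:compare}
\E\,g(\cA_S)+\sum_{i\in C}\E\,g(o_i\mid\cA_{S\setminus i})\ \ge\ \E\,g(\cO_C\cup\cA_S)\ \ge\ (1-\gamma_m)\,g(\cO_C)+\gamma_m\,g(\cO_C\cup\cA_C).
\end{equation}
Subtracting~\eqref{eq:identity} from~\eqref{eq:compare} proves the lemma.
\end{proof}

\subsection{An Inequality for the Network}

We use two classical results.
\begin{itemize}
\item \emph{Dilworth~\cite{dilworth}.} A finite partial order whose largest antichain has size $w$ can be partitioned into $w$ chains.
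\item \emph{Lov\'asz~\cite{lovasz}.} Let $(\Gamma_x)_{x\in X}$ be a finite family of finite sets with $|\bigcup_{x\in Y}\Gamma_x|\ge|Y|+1$ for every nonempty $Y\subseteq X$. Then one can choose a two-element subset of each $\Gamma_x$ so that the chosen pairs are distinct and are the edges of a forest.
\end{itemize}
Let $P=\bigcup_CU_C$ be the set of agents outside the sinks.

\begin{lemma}\label{lem:network}
Let $g$ satisfy Definition~\ref{def:sub}, and let $M=\sum_Cg(\cA_C\mid\cA_{U_C})$. Then
\[
M\le w\,g(\cA)\qquad\text{and}\qquad M+g(\cA_P)\le W\,g(\cA).
\]
\end{lemma}

\begin{proof}
Write $F(X)=g(\cA_X)$. Partition the components into $w$ chains. Within a chain, $U_C$ contains all components that precede $C$. By submodularity and telescoping, the terms of $M$ from one chain sum to at most $F(\cN)$. This proves the first inequality, and also the second when $W=w+1$.

Now let $\cG$ be sink-dominated, so that it has $w=W$ sinks. For a non-sink component $B$, let $\Gamma_B=\{C:B\prec C\}$. We check Lov\'asz's condition. Let $Y$ be a nonempty family of non-sinks, let $Y_0$ consist of its minimal members, and let $r$ be the number of sinks above some member of $Y_0$. The family $Y_0$ and the other $w-r$ sinks together form an antichain. This antichain is not the family of sinks, so $|Y_0|+w-r\le w-1$. The union $\bigcup_{B\in Y}\Gamma_B$ contains $Y\setminus Y_0$ and the $r$ sinks. Its size is therefore at least $|Y|-|Y_0|+r\ge|Y|+1$.

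Hence there is a forest on the set of components with one edge $\{C,C'\}$ for each non-sink $B$, where $B\prec C$ and $B\prec C'$. For this edge, $U_C\cap U_{C'}\supseteq B\cup U_B$.

Order the components so that each has at most one earlier neighbor in the forest. Let $L_C$ be the union of $U_{C'}$ over all $C'$ before $C$. Submodularity gives
\[
F(U_C)\ \ge\ F(L_C\cup U_C)-F(L_C)+F(L_C\cap U_C).
\]
The last term is nonnegative. If $C$ has an earlier neighbor, joined to it by the edge of $B$, this term is at least $F(B\cup U_B)$. Every edge arises in this way exactly once, so summing over $C$ yields
\[
\sum_CF(U_C)\ \ge\ F(P)+\sum_{B\text{ non-sink}}F(B\cup U_B).
\]
Consequently,
\[
M=\sum_C\big[F(C\cup U_C)-F(U_C)\big]\le\sum_{C\text{ sink}}F(C\cup U_C)-F(P)\le w\,F(\cN)-F(P).\qedhere
\]
\end{proof}

\subsection{From Regret to a One-Step Inequality}

For $v\in\cV_i$ and $i\in C$, define
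\[
u_i(v)=\E_S\,f(v\mid\cA_{H_C\cup(S\setminus i)})+\lambda f(v),\qquad
\Delta=\sum_{i\in\cN}\big[u_i(o_i)-u_i(a_i)\big].
\]
For the analysis, regard the set $Z$ that agent $i$ uses for step $t$ as drawn at step $t$. The vector $r_t(v)=f_t(v\mid\cA_{Z,t})$ has entries in $[0,1]$. Since $i\notin Z$, it is independent of $a_{i,t}$ given the past. Given $\cA_t$, its expectation is $u_i/(1+\lambda)$. Restoring the index $t$, Lemma~\ref{lem:bandit} gives
\begin{equation}\label{eq:regret}
\E\sum_{t=1}^T\Delta_t\le(1+\lambda)\,\psi(T).
\end{equation}

Let $\theta=1-\kappa$, $\ell(\cX)=\sum_{v\in\cX}f(v)$, and $g=f-\theta\ell$. By the curvature bound, $g$ satisfies Definition~\ref{def:sub}. Also $\ell\ge f$, $g(v)=\kappa f(v)$, and $f(v\mid\cX)=g(v\mid\cX)+\theta f(v)$ for $v\notin\cX$.

Apply Lemma~\ref{lem:component} to $g(\,\cdot\mid\cA_{H_C})$ for each component $C$, and sum. This gives
\begin{equation}\label{eq:master}
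\Delta\ \ge\ \sum_CG_C-\sum_Cg(\cA_C\mid\cA_{H_C})+(\theta+\lambda)\big(\ell(\cO)-\ell(\cA)\big),
\end{equation}
where
\[
G_C=(1-\gamma_{|C|})\,g(\cO_C\mid\cA_{H_C})+\gamma_{|C|}\,g(\cO_C\mid\cA_{H_C\cup C}).
\]
We will repeatedly use two facts. The first is that $\sum_Cg(\cO_C\mid\cX)\ge g(\cO\mid\cX)\ge g(\cO)-g(\cX)$ for every $\cX$. The second is
\begin{equation}\label{eq:optside}
g(\cO)+(\theta+\lambda)\,\ell(\cO)=f(\cO)+\lambda\,\ell(\cO)\ge(1+\lambda)f(\cO).
\end{equation}

\myParagraph{The ratio $1-\kappa$}
In both variants, $G_C\ge g(\cO_C\mid\cA)$ and $\sum_Cg(\cA_C\mid\cA_{H_C})\le\kappa\,\ell(\cA)$. So \eqref{eq:master} and~\eqref{eq:optside} give
\[
\Delta\ge(1+\lambda)\big(f(\cO)-\ell(\cA)\big)-g(\cA).
\]
Multiplying by $\theta/(1+\lambda)\le1$ and using $g\ge0$, we get $\theta\Delta/(1+\lambda)\ge\theta f(\cO)-f(\cA)$. By~\eqref{eq:regret},
\begin{equation}\label{eq:baseline}
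\ALG\ge(1-\kappa)\,\OPT-\psi(T).
\end{equation}

\subsection{Proof of Theorem~\ref{th:network}}

Here $H_C=U_C\subseteq P$. We claim that every component satisfies
\begin{equation}\label{eq:GC}
G_C\ \ge\ (1-\gamma_k)\,g(\cO_C\mid\cA_P)+\gamma_k\,g(\cO_C\mid\cA).
\end{equation}
For a sink, this follows from submodularity, $\gamma_{|C|}\le\gamma_k$, and $g(\cO_C\mid\cA_P)\ge g(\cO_C\mid\cA)$. For a non-sink, $U_C\cup C\subseteq P$, so $G_C\ge g(\cO_C\mid\cA_P)$, which again implies~\eqref{eq:GC}.

Summing~\eqref{eq:GC} and applying Lemma~\ref{lem:network},
\begin{align*}
\sum_CG_C-M&\ge g(\cO)-(1-\gamma_k)\big(M+g(\cA_P)\big)-\gamma_k\big(M+g(\cA)\big)\\
&\ge g(\cO)-\big[(1-\gamma_k)W+\gamma_k(w+1)\big]\,g(\cA)\ =\ g(\cO)-Q\,g(\cA).
\end{align*}
Substituting into~\eqref{eq:master} and using~\eqref{eq:optside},
\begin{align}
\Delta&\ge(1+\lambda)f(\cO)-Q\,g(\cA)-(\theta+\lambda)\,\ell(\cA)\nonumber\\
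&=(1+\lambda)f(\cO)-Q\,f(\cA)+\big[(Q-1)\theta-\lambda\big]\ell(\cA)\nonumber\\
&\ge(1+\lambda)f(\cO)-\big[1+\lambda+(Q-1)\kappa\big]f(\cA).\label{eq:onestep}
\end{align}
The last step uses $\lambda\le(Q-1)\theta$ and $\ell\ge f$.

Sum~\eqref{eq:onestep} over $t$, apply~\eqref{eq:regret}, and divide by $1+\lambda+(Q-1)\kappa\ge1+\lambda$. Together with~\eqref{eq:baseline}, this proves~\eqref{eq:network-general}. For $\lambda=(Q-1)\theta$, the denominator is $Q$ and the numerator is $Q-(Q-1)\kappa$, which gives~\eqref{eq:network}. \qed

\subsection{Proof of Theorem~\ref{th:coin}}

Here $H_C=\emptyset$. Since $\gamma_{|C|}\le\gamma$, we have $G_C\ge(1-\gamma)\,g(\cO_C)+\gamma\,g(\cO_C\mid\cA)$. Hence $\sum_CG_C\ge g(\cO)-\gamma\,g(\cA)$.

Let $\mathrm{red}=\sum_Cf(\cA_C)-f(\cA)$, and note that $\ell(\cA)\ge f(\cA)+\mathrm{red}$. By~\eqref{eq:master}, \eqref{eq:optside} and $\lambda\le\gamma\theta$,
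\begin{align*}
\Delta&\ge(1+\lambda)f(\cO)-\gamma\,g(\cA)-\sum_Cg(\cA_C)-(\theta+\lambda)\,\ell(\cA)\\
&=(1+\lambda)f(\cO)-(1+\gamma)f(\cA)-\mathrm{red}+(\gamma\theta-\lambda)\,\ell(\cA)\\
&\ge(1+\lambda)f(\cO)-(1+\lambda+\gamma\kappa)f(\cA)-(1+\lambda-\gamma\theta)\,\mathrm{red}.
\end{align*}
After division by $1+\lambda+\gamma\kappa$, the coefficient of $f(\cO)$ is $1-\kappa+\beta_\lambda\kappa$, and that of $\mathrm{red}$ is $-\beta_\lambda$. So~\eqref{eq:regret} gives
\[
\ALG\ge(1-\kappa)\,\OPT+\beta_\lambda(\kappa\,\OPT-\Red)-\psi(T).
\]
Combined with~\eqref{eq:baseline}, this is~\eqref{eq:coin-general}.

Now let $f$ be 2nd-order submodular. List the components in an order that extends $\prec$, and let $N_C$ be the set of agents in the components after $C$. Then $N_C\subseteq\cN_i^c$ for all $i\in C$, and $f(\cA)=\sum_Cf(\cA_C\mid\cA_{N_C})$. Therefore
\[
\mathrm{red}=\sum_C\sum_{i\in C}\big[f(a_i\mid\cA_{C_{<i}})-f(a_i\mid\cA_{C_{<i}\cup N_C})\big]
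\le\sum_C\sum_{i\in C}\big[f(a_i)-f(a_i\mid\cA_{N_C})\big]\le\sum_{i\in\cN}\coin_i .
\]
The first inequality is 2nd-order submodularity, and the second is submodularity. Hence $\Red\le\Coin$. For $\lambda=\gamma\theta$, we have $\beta_\lambda=1/(1+\gamma)=1-1/e$, which gives~\eqref{eq:coin}. \qed

\section{Proof of Theorem~\ref{th:lower}}

\subsection{Attainability in Part (i)}

Let $\lambda=(W-1)\theta$. Each component $C$ runs rule~\eqref{eq:exp3} as one learner, with delay $\bar d$, over its $K_C=\prod_{i\in C}K_i$ joint actions. The reward of a joint action $\cX$ is
\[
\frac{f_t(\cX\mid\cA_{U_C,t})+\lambda\,\ell_t(\cX)}{(1+\lambda)|C|}\in[0,1].
\]
All members of $C$ can compute the reward of the executed joint action by the end of step $t+\bar d$. So they can keep identical copies of the learner, provided they use the same random numbers. One member draws these numbers $\bar d$ steps ahead and forwards them. The first $\bar d$ steps then cost at most $n\bar d$.

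Define
\[
\Delta=\sum_C\big[f(\cO_C\mid\cA_{U_C})-f(\cA_C\mid\cA_{U_C})\big]+\lambda\big(\ell(\cO)-\ell(\cA)\big).
\]
Then~\eqref{eq:master} holds with equality when $H_C=U_C$ and every $\gamma_m$ is replaced by $0$. The proof of~\eqref{eq:onestep} now applies with $W$ in place of $Q$. By Lemma~\ref{lem:bandit},
\[
\ALG\ge\Big(1-\kappa+\frac\kappa W\Big)\OPT-n\bar d-2\sum_C|C|\sqrt{(K_C+\bar d)\,T\ln K_C}.
\]

\subsection{The Hard Instances}

For a set function $\phi$, let $D_X\phi(Y)=\phi(Y)-\phi(Y\cup X)$. Call $\phi$ \emph{regular} if $\phi(\emptyset)=0$ and $D_{X_1}\cdots D_{X_j}\phi\le0$ for $j=1,2,3$ and all sets $X_1,\dots,X_j$. We record four facts.
\begin{itemize}
\item A regular function satisfies Definition~\ref{def:sub} and is 2nd-order submodular.
\item It suffices to check regularity at each $Y$ for distinct single elements outside $Y$. Indeed, $D_X$ telescopes into single-element differences, $D_vD_v=D_v$, and $D_v\phi(Y)=0$ for $v\in Y$.
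\item Weighted coverage functions are regular, and so are nonnegative combinations of regular functions.
\item If $\phi$ is regular and $\pi(X)=\bigcup_{v\in X}\pi(v)$, then $\phi\circ\pi$ is regular, because $D_X(\phi\circ\pi)=(D_{\pi(X)}\phi)\circ\pi$.
\end{itemize}

Choose a sink $C^\star$, a nonempty set $I\subseteq C^\star$, and a set $J$ of agents outside $C^\star$, none of whom hears another. Introduce symbols $\mathsf B=\{\mathsf b_i\}_{i\in I}$ and $\mathsf O=\{\mathsf o_i\}_{i\in I}$.

A \emph{gadget} is a regular function $\phi$ on $\mathsf B\cup\mathsf O$ with $\phi(\mathsf B)=1$ and $\phi(\mathsf o_i)=\phi(\mathsf b_i)$ for all $i$. Let $\sigma=\sum_{i\in I}\phi(\mathsf o_i)$. The gadget is \emph{$r$-blind} if the following holds for every set $Y$ that has at most one symbol per agent and at most $r$ symbols from $\mathsf O$: replacing each $\mathsf o_i\in Y$ by $\mathsf b_i$ does not change $\phi(Y)$.

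Give every agent $K$ actions. For each agent of $I\cup J$, choose one \emph{hidden} action, uniformly and independently. An agent \emph{hits} when it executes its hidden action. Define
\[
\pi(v)=\begin{cases}
\{\mathsf o_i\}&\text{if $v$ is the hidden action of $i\in I$},\\
\{\mathsf b_i\}&\text{if $v$ is another action of $i\in I$},\\
\mathsf B&\text{if $v$ is a non-hidden action of an agent of $J$},\\
\emptyset&\text{otherwise}.
\end{cases}
\]
Let $g(\cX)$ be $\phi(\pi(\cX))$ plus the number of hidden actions of agents of $J$ in $\cX$. At every step, the objective is
\[
f(\cX)=\kappa\,g(\cX)+(1-\kappa)\sum_{v\in\cX}g(v).
\]
This function is regular, has curvature at most $\kappa$, and satisfies $f(v)=g(v)\le1$.

All actions of one agent have the same singleton value. This value is $\phi(\mathsf o_i)$ for $i\in I$, it is $1$ for agents of $J$, and it is $0$ for all others. Since $f\ge g$, we get
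\begin{align}
\OPT&\ge T\big(|J|+\phi(\mathsf O)\big),\label{eq:lbopt}\\
f(\cA_t)&\le(1-\kappa)(|J|+\sigma)+\kappa\Big[\phi\big(\mathsf B\cup\{\mathsf o_i:i\in I\text{ hits}\}\big)+|\{j\in J:j\text{ hits}\}|\Big].\label{eq:lbalg}
\end{align}

Fix an algorithm. The \emph{reference run} uses the same seed, but the objective is built as above with no action hidden. This run is independent of the hidden actions.

For $j\in J$, the set $\cN_j\cup j$ contains no agent of the sink $C^\star$ and no other agent of $J$. In both runs, the agents of this set therefore observe the value $1$ on sets that contain $j$'s action, and $0$ on all other sets. They hear no one outside the set, so they act identically in the two runs. Hence
\begin{equation}\label{eq:Jhit}
\Pr(j\text{ hits at step }t)=1/K\qquad(j\in J).
\end{equation}
A guarantee that holds for every choice of hidden actions also holds on average over them. We use this below.

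\subsection{The Upper Bound in Part (i), and Part (iv)}

We can choose $|J|=W-1$. If $\cG$ is sink-dominated, let $C^\star$ be any sink and take one agent from each other sink. Otherwise, some antichain of size $w$ differs from the family of sinks. It omits some sink $C^\star$, since the sinks form a maximal antichain. Take one agent from each of its components.

Let $|I|=1$ and $\phi(Y)=\mathbf 1[Y\ne\emptyset]$, so that $\sigma=\phi(\mathsf O)=1$. This is the instance that~\cite{grimsman} uses against the greedy rule, with the bad action replicated and a modular part added. By~\eqref{eq:lbopt}--\eqref{eq:Jhit},
\[
\alpha W\le(1-\kappa)W+\kappa+\frac{W-1}{K}+\frac{R(K,T)}{T}.
\]
Letting $T\to\infty$ and then $K\to\infty$ proves (i).

For (iv), use the same instance on $n$ isolated agents, where $W=n$. The curvature bound gives $\coin_{i,t}\le\kappa$, so $\Coin\le\kappa nT$. The same limits give $(\alpha-\beta\kappa)n\le(1-\kappa)n+\kappa$. Let $n\to\infty$.

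\subsection{A Common Bound for Parts (ii) and (iii)}

If $\cG$ is not sink-dominated or $k=1$, then $Q=W=\max\{W,w+\hat\gamma_k\}$, and both parts follow from (i). So let $\cG$ be sink-dominated with $k\ge2$. Let $I=C^\star$ be a sink with $k$ agents, and let $J$ contain one agent from each of the other $w-1$ sinks. Let $\phi$ be an $r$-blind gadget.

Let $\mathcal E$ be the event that, at some step of the reference run, more than $r$ agents of $I$ execute the actions that are hidden in the true instance. By independence,
\[
\Pr(\mathcal E)\le T\binom k{r+1}K^{-r-1}.
\]
The agents of $C^\star\cup U_{C^\star}$ hear no one outside this set, and the set is disjoint from $J$. Outside $\mathcal E$, blindness and induction on $t$ show that these agents execute the same actions and observe the same values in both runs. So each $i\in I$ hits at step $t$ with probability at most $1/K+\Pr(\mathcal E)$.

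By subadditivity, the $\phi$-term in~\eqref{eq:lbalg} is at most $1+\sum_{i\text{ hits}}\phi(\mathsf o_i)$. With~\eqref{eq:lbopt} and~\eqref{eq:Jhit}, every ratio $\alpha$ attainable with regret $R$ satisfies
\begin{equation}\label{eq:lbmain}
\alpha\big(w-1+\phi(\mathsf O)\big)\le\kappa+(1-\kappa)(w-1+\sigma)+\frac{w-1+\sigma}{K}+\sigma\binom k{r+1}\frac{T}{K^{r+1}}+\frac{R(K,T)}{T}.
\end{equation}

\subsection{Part (ii)}

We use a coverage function of the kind that appears in~\cite{gairing,fwcover}. For each $i\in I$, create the following items:
\begin{itemize}
\item an item $(i,X)$ of weight $(k-1-|X|)!$ for each $X\subseteq I\setminus i$;
\item an item $(i,I)$ of weight $1/(k-1)$.
\end{itemize}
The symbol $\mathsf o_i$ covers the items whose first coordinate is $i$. The symbol $\mathsf b_i$ covers the items whose second coordinate contains $i$.

Fix $i$ and $X\subseteq I\setminus i$, and consider the items whose second coordinate meets $I\setminus i$ exactly in $X$.
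\begin{itemize}
\item If $|X|\le k-2$, then $\mathsf o_i$ covers weight $(k-1-|X|)!$ among them. The symbol $\mathsf b_i$ covers $k-1-|X|$ of them, each of weight $(k-2-|X|)!$.
\item If $X=I\setminus i$, then $\mathsf o_i$ covers weight $1+1/(k-1)$, and $\mathsf b_i$ covers weight $k/(k-1)$.
\end{itemize}
The two weights agree in both cases. Hence $\mathsf o_i$ and $\mathsf b_i$ have the same marginal gain over every subset of $\mathsf B\setminus\mathsf b_i$, and the function is $1$-blind.

The symbols $\mathsf o_i$ partition the items, whose total weight is $k!\,e_k$. The set $\mathsf B$ misses only the items $(i,\emptyset)$, of total weight $k!$. Dividing by $k!\,(e_k-1)$ gives a $1$-blind gadget with $\sigma=\phi(\mathsf O)=1+\hat\gamma_k$.

In~\eqref{eq:lbmain}, take $r=1$ and $T=\lceil\varepsilon K^2\rceil$. As $K\to\infty$, we have $R(K,T)/T\le\rho(K)/(\sqrt\varepsilon K)\to0$. Letting $K\to\infty$ and then $\varepsilon\to0$ gives
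\[
\alpha\le1-\kappa+\frac{\kappa}{w+\hat\gamma_k}.
\]

It remains to compare this bound with~\eqref{eq:network}. We have $(e_2,e_3,e_4,e_5)=(3,\frac{11}4,\frac{49}{18},\frac{87}{32})$, so $\hat\gamma_k=\gamma_k$ for $k\le5$. Also $e_k-e_{k+1}=1/(k(k-1)\,k!)$, so $e_k$ decreases to $e$. For $k\ge6$, using $e_6=1631/600$,
\[
0\le\frac1{w+\hat\gamma_k}-\frac1{w+\gamma}\le\frac1{1+\hat\gamma_k}-\frac1{1+\gamma}=\frac1e-\frac1{e_k}\le\frac1e-\frac{600}{1631}<10^{-5}.
\]

\subsection{Part (iii)}

Let $r=\lfloor c/\delta\rfloor+1$ and $\varepsilon=r/k$. By (i), $\alpha\le1$, so we may assume $\varepsilon<1$. In the spirit of~\cite{nw}, define $\chi$ on $[0,1]$ by
\[
\chi(0)=1,\qquad -\chi'(y)=\max\{e^{-y},e^{-\varepsilon}\}.
\]
Then $\chi(y)=e^{-y}$ for $y\le\varepsilon$, and $\chi(1)=\varepsilon e^{-\varepsilon}>0$. Let
\[
\phi(Y)=(1+\gamma)\Big[1-e^{-|Y\cap\mathsf B|/k}\,\chi\big(|Y\cap\mathsf O|/k\big)\Big].
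\]
Both $e^{-x}$ and $\chi$ are positive on $[0,1]$, and the negatives of their derivatives are positive, non-increasing and convex. So applying up to three operators $D_v$, for distinct elements outside $Y$, to either factor gives a nonnegative result. Each $D_v$ acts on only one of the two factors. Hence $\phi$ is regular.

The function is $r$-blind, because $\phi(Y)=(1+\gamma)(1-e^{-|Y|/k})$ whenever $|Y\cap\mathsf O|\le r$. Furthermore,
\[
\phi(\mathsf B)=(1+\gamma)(1-1/e)=1,\qquad
\sigma=(1+\gamma)\,k\,(1-e^{-1/k})\le1+\gamma,\qquad
\phi(\mathsf O)\ge(1+\gamma)(1-\varepsilon).
\]

In~\eqref{eq:lbmain}, take $T=K^r$ and let $K\to\infty$. The last three terms vanish, since $R(K,T)/T=O(K^{c-r\delta})$ and $r\delta>c$. This leaves
\[
\alpha(1-\varepsilon)(w+\gamma)\le\kappa+(1-\kappa)(w+\gamma).
\]
Since $\alpha\le1$ and $Q\le w+\gamma$, we conclude that $\alpha\le1-\kappa+\kappa/Q+\varepsilon$, where $\varepsilon\le(c/\delta+1)/k$. \qed

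\end{document}
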